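# Confounder Adjustment via the Midpoint of a Penalized Credible Region

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** A credible region for a regression contains many sparse coefficient vectors, and they disagree about the effect of the exposure. We ask which value should be reported. We propose to penalize the region for model size, enlarge it until the residual criterion has doubled, and report the midpoint of the exposure effects it contains. Suppose that the outcome and exposure models are linear, have normal errors with standard deviations $\sigma_y$ and $\sigma_x$, and together involve $s$ of $p$ covariates. Suppose also that $p/s\to\infty$ and $s\log(p/s)+\log(1/\alpha)=o(n)$. For every covariate matrix, however collinear, the midpoint is with probability at least $1-\alpha$ within $(\sigma_y/\sigma_x)\{s\log(p/s)+\log(1/\alpha)\}/n$ of an oracle estimator, up to a factor that can be tuned arbitrarily close to one. No estimator has a smaller worst-case constant if $\alpha\le 1/3$ and either $\alpha\le e^{-s}$ or $\log s=o(\log p)$. In the latter case, with $\alpha$ fixed, the worst-case constant of double selection with the usual penalty is at least twice as large. The midpoint uses no knowledge of $s$, $\alpha$ or the variances, but it requires a search over subsets.

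**KEY WORDS:** Confounder selection; Credible region; Double selection; Minimax constant; Oracle inequality.

## 1. Introduction

When the effect of an exposure $X$ on an outcome $Y$ must be adjusted for a few of many candidate covariates, some error comes from not knowing which few. A confounder that is too weak to stand out from the irrelevant covariates can be omitted, and an irrelevant covariate that happens to look strong can be included. Collinearity makes both mistakes harder to analyze.

Wilson and Reich (2014), extending Bondell and Reich (2012), address this by looking for a sparse point in a posterior credible region. They penalize covariate $j$ according to $|\hat\beta_j|+|\hat\gamma_j|$, the sum of its absolute coefficients in the outcome and exposure models. They prove an oracle property when the number of covariates and their coefficients are held fixed.

For high-dimensional problems the standard methods are double selection (Belloni et al., 2014) and the debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014). Under eigenvalue conditions on the covariates, they differ from an efficient estimator by a term of order $s\log p/n$. Ren et al. (2015) and Cai and Guo (2017) show that this order is unavoidable in very sparse Gaussian problems with unknown covariance. Cai and Guo need only the outcome model to be sparse, but their upper bound has a large constant that depends on a restricted eigenvalue. The term can be reduced when the joint distribution of the regressors is known (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Armstrong et al. (2020) give nearly optimal finite-sample intervals for convex parameter sets, which sparse sets are not. We know of no earlier bound under sparsity that has a sharp constant and holds for arbitrary covariates.

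In this paper we ask a question that the credible region raises. Each of its sparse points carries a value of the exposure effect. Which value should be reported, and how close to the oracle can any choice come? Our answer uses the two most extreme values in a very large region and reports their average.

In the normal linear models, this midpoint satisfies a finite-sample oracle inequality with no condition on the covariate matrix. Under the growth conditions in the summary, we prove a matching worst-case lower bound. That bound already holds for almost uncorrelated Gaussian covariates, so collinearity adds nothing to the worst case. The construction also explains the sum used by Wilson and Reich and gives the units in which its two terms should be added.

Several ingredients are borrowed. The penalty follows Foster and George (1994) and Birgé and Massart (2007), in a multiplicative form like that of Baraud et al. (2009). Their results and the Cauchy–Schwarz inequality would give the order of our upper bound, but not its constant. Recovering a covariance from the variances of a sum and a difference is due to Gnanadesikan and Kettenring (1972), and examining extreme estimates over models to Leamer (1983). Our lower bound hides a sparse signal in the error variance, as do Ingster et al. (2010) and Cai and Guo (2017).

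## 2. Methods

### 2.1 Modeling approach

Let $U$ be a fixed $n\times p$ matrix of covariates. The outcome and exposure models are

$$
Y=X\beta_x+f+\epsilon_y,\qquad X=g+\epsilon_x, \tag{1}
$$

where $\epsilon_y\sim N(0,\sigma_y^2I)$ and $\epsilon_x\sim N(0,\sigma_x^2I)$ are independent, and $f,g\in\mathbb R^n$ are unknown. The *linear case* has $f=U\beta_u$ and $g=U\gamma_u$. Its set of relevant covariates is $\mathcal A=\{j:|\beta_j|+|\gamma_j|>0\}$. An intercept and any covariates that must be included can be projected out first, which only reduces $n$. Write $\kappa=\sigma_y/\sigma_x$, and let $P_S$ be the projection onto the columns of $U$ indexed by $S$.

Our benchmark is an oracle that regresses $Y-E(Y)$ on $X-E(X)$, as in Robinson (1988). Its estimate is

$$
\beta_x^*=\beta_x+\epsilon_x^T\epsilon_y/\|\epsilon_x\|^2 .
$$

The quantity $\sqrt n(\beta_x^*-\beta_x)/\kappa$ has a $t$ distribution on $n$ degrees of freedom, whatever $U$, $f$ and $g$ may be.

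### 2.2 The midpoint estimator

Fix $\eta\in(0,1/10]$ and put

$$
H(k)=k\log\frac{11p}{\eta k},\qquad H(0)=0,\qquad \omega=\frac{2(1+\eta)^2}{n}.
$$

The function $H$ increases on $[0,p]$. Call a set $S$ *eligible* if $\omega H(|S|)\le\eta$. For a trial value $t$ of the exposure effect, define

$$
R(t)=\min_{S\text{ eligible}}\frac{\|(I-P_S)(Y-tX)\|^2}{1-\omega H(|S|)},\qquad \ell=2\min_tR(t). \tag{2}
$$

The set $\{t:R(t)\le\ell\}$ consists of the exposure effects found in the region

$$
\mathcal C=\big\{(t,b):\ \|Y-tX-Ub\|^2\le\ell\{1-\omega H(\|b\|_0)\},\ \ \omega H(\|b\|_0)\le\eta\big\}.
$$

Under a flat prior, credible ellipsoids are sublevel sets of the residual sum of squares. Thus $\mathcal C$ is a penalized credible region, in which larger models must lie in smaller ellipsoids. Its level is far beyond any conventional credible level.

Let $t_-$ and $t_+$ be the smallest and largest $t$ with $R(t)\le\ell$. They are almost surely finite, because eligible sets have fewer than $n$ elements. The proposed estimators of $\beta_x$ and $\kappa$ are

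$$
\tilde\beta_x=(t_++t_-)/2,\qquad \hat\kappa=(t_+-t_-)/2. \tag{3}
$$

The reason for doubling is as follows. The oracle's residual sum of squares is a parabola in $t$ with its minimum at $\beta_x^*$. We will show that $R$ lies between two multiples of this parabola, whose ratio is $e^\Delta$ with $\Delta\approx2s\log(p/s)/n$. Such a perturbation can move the minimum by an amount of order $\kappa\sqrt\Delta$. But the logarithm of the parabola is steepest where the parabola has doubled, near $\beta_x^*\pm\kappa$. There each crossing is confined to a window of width about $\kappa\Delta$. The two windows are mirror images, so the midpoint moves by at most about $\kappa\Delta/2$.

### 2.3 Connection with the sum of coefficients

In the linear case, covariate $j$ has coefficient $\beta_j\mp\kappa\gamma_j$ in the regression of $Y-(\beta_x\pm\kappa)X$ on $U$. It therefore matters at one of the two ends of the region when

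$$
\max\{|\beta_j-\kappa\gamma_j|,\ |\beta_j+\kappa\gamma_j|\}=|\beta_j|+\kappa|\gamma_j|
$$

is large. This is the sum of Wilson and Reich, with both terms in the units of the outcome.

An informal calculation shows why a sum is a good criterion. With orthonormal covariates, let $(z_1,z_2)$ be the standardized outcome and exposure coefficients of one covariate. Dropping it moves the estimate by about $\kappa z_1z_2/n$. A rule that drops all irrelevant covariates must drop roughly the disc of radius $\rho=(2\log p)^{1/2}$, on which $|z_1z_2|$ reaches $\rho^2/2$. The diamond $|z_1|+|z_2|\le\sqrt2\rho$ contains the disc and has the same maximum. Double selection drops the square $\max(|z_1|,|z_2|)\le\rho$, on which the maximum is $\rho^2$.

### 2.4 Extension to multiple exposures

Suppose that there are $q$ exposures whose errors are jointly normal with a nonsingular covariance matrix. To estimate one effect, condition on the other exposures and project them out. This gives model (1) with $n-q+1$ observations, with $\sigma_x$ the conditional standard deviation, and with $\mathcal A$ contained in the union of the $q+1$ supports. The projection may make the covariates more collinear, but Theorem 1 below is unaffected by this.

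## 3. Theoretical Results

The first result holds in finite samples and allows $f$ and $g$ to be arbitrary. For $\alpha\in(0,1)$ and $A\subseteq\{1,\dots,p\}$, let

$$
\bar L=\log\frac{25}{\eta^2\alpha},\qquad 
B_A^2=\frac{\|(I-P_A)f\|^2}{2\sigma_y^2}+\frac{\|(I-P_A)g\|^2}{2\sigma_x^2},
$$

$$
D_A=H(|A|)+\big(B_A+\bar L^{1/2}\big)^2 .
$$

**THEOREM 1:** *Assume (1), let $U$ be any matrix, and put $D=\min_AD_A$. If $D\le\eta^2n/100$, then with probability at least $1-\alpha$,*

$$
|\tilde\beta_x-\beta_x^*|\le(1+5\eta)\,\kappa D/n .
$$

**REMARK 1:** In the linear case with $|\mathcal A|\le s$, we have $D\le H(s)+\bar L$. Otherwise the bound balances model size against approximation error. The same estimator achieves it for every $\alpha$ that meets the condition.

We now show that the constant cannot be improved. Let $\Theta$ be the set of all linear cases of (1) with $|\mathcal A|\le s$, with $U$ and all parameters otherwise unrestricted. Let $q_n$ be the infimum of the numbers $r$ for which some estimator $\hat\beta_x(X,Y,U)$ satisfies

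$$
\sup_\Theta\operatorname{pr}\{|\hat\beta_x-\beta_x^*|>\kappa r\}\le\alpha .
$$

The quantities $p$, $s\ge1$ and $\alpha\le1/3$ may depend on $n$. We make the following assumptions.

**ASSUMPTION 1:** $p/s\to\infty$ and $r_n=\{s\log(p/s)+\log(1/\alpha)\}/n\to0$.

**ASSUMPTION 2:** $\max[0,\log\{s/\log(1/\alpha)\}]=o\{\log(p/s)\}$.

**THEOREM 2:** *(a) Under Assumptions 1 and 2, $q_n/r_n\to1$.*

*(b) Suppose that $p\to\infty$, $\log s=o(\log p)$ and $s\log p=o(n)$. For every sequence of estimators and every $\zeta>0$,*

$$
\liminf_{n\to\infty}\ \sup_\Theta\operatorname{pr}\{|\hat\beta_x-\beta_x^*|>(1-\zeta)\kappa s\log p/n\}\ge1/2 .
$$

**REMARK 2:** Assumption 2 holds for any $s$ if $\alpha\le e^{-s}$. It holds for any $\alpha\le1/3$ if $\log s=o(\log p)$. It is needed only for the lower bound.

**REMARK 3:** The lower bounds are proved for covariates with independent normal rows, whose unknown covariance matrix tends to the identity in operator norm. They remain true if $s$, $\sigma_x$ and $\sigma_y$ are known.

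These results transfer to inference on $\beta_x$ itself.

**COROLLARY 1:** *Fix $\eta$ and $\alpha$, and suppose that $p/s\to\infty$ and $s\log(p/s)=o(n)$.*

*(a) The interval*

$$
\tilde\beta_x\pm\hat\kappa\big\{z_{1-\alpha/2}/\sqrt n+(1+6\eta)s\log(p/s)/n\big\}
$$

*has coverage at least $1-\alpha-o(1)$, uniformly over $\Theta$.*

*(b) If also $\log s=o(\log p)$ and $s\log p/\sqrt n\to\infty$, then Theorem 2(b) holds with $\beta_x$ in place of $\beta_x^*$.*

In the regime of part (b), the minimax error for the exposure effect is therefore $\{1+o(1)\}\kappa s\log p/n$, at any fixed confidence level above one half. The last result compares this with double selection.

**PROPOSITION 1:** *Assume the growth conditions of Theorem 2(b), and fix $c>1$. Suppose that an estimator $\hat\beta_x$ equals the unadjusted slope $X^TY/\|X\|^2$ whenever*

$$
\max_j\frac{|U_j^TZ|}{\|U_j\|\,\|Z\|}<\Big(\frac{2c\log p}{n}\Big)^{1/2}\quad\text{for both }Z=X\text{ and }Z=Y. \tag{4}
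$$

*Then there are Gaussian covariates as in Remark 3, and parameters with $|\mathcal A|=s$, for which $|\hat\beta_x-\beta_x^*|=\{2+o_p(1)\}\kappa s\log p/n$.*

Double selection by the square-root lasso (Belloni et al., 2011) has this property when its penalty level is at least the right side of (4), as is usual. Both of its selection steps then return the empty set. All proofs are in the Appendix.

## 4. Computation and tuning

For an eligible $S$, let $\hat\beta_{x,S}$ and $M_S^y$ be the exposure coefficient and residual sum of squares of the outcome model. Let $M_S^x$ be the residual sum of squares of the exposure model, and put $c_S=1-\omega H(|S|)$. Then $\ell=2\min_SM_S^y/c_S$. Each $S$ with $M_S^y\le\ell c_S$ contributes the interval

$$
\hat\beta_{x,S}\pm\{(\ell c_S-M_S^y)/M_S^x\}^{1/2}.
$$

The values $t_-$ and $t_+$ are the extreme endpoints of these intervals. They typically come from two different adjustment sets.

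Like the $L_0$ problem from which Wilson and Reich start, this is a combinatorial search. It may be restricted to any data-dependent family of eligible sets that includes the empty set. For a fixed $A$ with $D_A\le\eta^2n/100$, the proof of Theorem 1 then gives the bound with $D_A$ in place of $D$. The failure probability increases by at most the probability that the family omits $A$.

The only tuning parameter is $\eta$. Under Assumption 1, any fixed value gives the bound $\{1+5\eta+o(1)\}\kappa r_n$ uniformly over $\Theta$. The interval in Corollary 1 also requires an upper bound $s$ on the number of relevant covariates.

## 5. Discussion

Under Assumptions 1 and 2, the worst-case price of not knowing the confounders is asymptotically $\kappa/n$ times the sum of $\log\binom ps$ and $\log(1/\alpha)$. A penalized credible region attains this price, to within the tuning factor, for all covariate matrices at once. The information that achieves this lies at the edges of the region.

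The results have limits. They assume normal errors of constant variance, so binary exposures are not covered. The lower bound concerns the worst design, and particular designs can be easier. When $s$ is a power of $p$ and $\alpha$ is fixed, we prove only the upper bound. The numerical condition in Theorem 1 is conservative, and we have not studied performance at moderate sample sizes. We do not know whether a polynomial-time estimator can attain the same bound for every design.

## Appendix

### A.1 A deterministic lemma

**LEMMA 1:** *Let $R_0(t)=c_0\{1+(t-t_0)^2/\kappa_0^2\}$ with $c_0,\kappa_0>0$. Let $R$ be continuous, with $R_0\le R\le e^\Delta R_0$ for some $\Delta\le1/10$. If $t_\pm$ are the extreme points of $\{R\le2\min R\}$, then*

$$
\Big|\frac{t_++t_-}2-t_0\Big|\le\frac{\kappa_0(1+\Delta^2)\Delta}{2},\qquad
\Big|\frac{t_+-t_-}{2\kappa_0}-1\Big|\le1.2\Delta .
$$

*Proof.* We may take $c_0=\kappa_0=1$ and $t_0=0$. Put $u(y)=(e^y-1)^{1/2}$ and $y_0=\log(2\min R)$, so that $\log2\le y_0\le\log2+\Delta$. The set $\{R\le e^{y_0}\}$ contains $\{|t|\le u(y_0-\Delta)\}$ and is contained in $\{|t|\le u(y_0)\}$. Hence $t_+$ and $-t_-$ both lie in $[u(y_0-\Delta),u(y_0)]$.

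For $|y-\log2|\le\Delta$ we have $|u^2-1|\le2.2\Delta$ and $u\ge0.89$. Thus $|u-1|\le1.2\Delta$, which is the second claim. On the same range,

$$
u'=\frac{1+u^2}{2u}=1+\frac{(u-1)^2}{2u}\le1+\Delta^2 .
$$

The mean value theorem gives the first claim. ∎

### A.2 Proof of Theorem 1

Replacing $(X,Y)$ by $\{X/\sigma_x,(Y-\beta_xX)/\sigma_y\}$ transforms $t_\pm$ and $\beta_x^*$ by the map $t\mapsto(t-\beta_x)/\kappa$. We may therefore assume $\beta_x=0$ and $\sigma_x=\sigma_y=1$. Write

$$
Y-tX=\mu_t+e_t,\qquad \mu_t=f-tg,\qquad e_t=\epsilon_y-t\epsilon_x,\qquad R_0(t)=\|e_t\|^2 .
$$

The parabola $R_0$ has its minimum at $\beta_x^*$. Let $A$ attain the minimum defining $D$.

*Step 1: three events.* For a fixed subspace $\mathcal V$ of dimension at most $d$, put $\xi(\mathcal V)=\|P_{\mathcal V}\epsilon_y\|^2+\|P_{\mathcal V}\epsilon_x\|^2$. This is chi-squared on at most $2d$ degrees of freedom. Markov's inequality applied to $\exp[\xi/\{2(1+\eta)\}]$ gives

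$$
\operatorname{pr}\{\xi(\mathcal V)>2(1+\eta)y\}\le(2/\eta)^de^{-y}. \tag{5}
$$

By the Cauchy–Schwarz inequality, $\|P_{\mathcal V}e_t\|^2\le(1+t^2)\xi(\mathcal V)$ for all $t$.

Let $\mathcal V_S$ be spanned by $f$, $g$ and the columns indexed by $S$. The first event is

$$
\xi(\mathcal V_S)\le2(1+\eta)\{H(|S|)+\bar L\}\quad\text{for all }S. \tag{6}
$$

By (5) and $\binom pk\le(ep/k)^k$, it fails with probability at most

$$
(2/\eta)^2e^{-\bar L}\sum_{k\ge0}(2e/11)^k\le8\alpha/25 .
$$

Let $\mathcal W$ be spanned by $(I-P_A)f$ and $(I-P_A)g$. The second event is

$$
\xi(\mathcal W)\le2(1+\eta)\bar L. \tag{7}
$$

By (5), it fails with probability at most $4\alpha/25$.

The singular values of an $n\times2$ standard normal matrix lie within $\sqrt2+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $z=(2\bar L)^{1/2}$. Since $1\le\bar L\le\eta^2n/100$, we have $\sqrt2+z\le0.3\eta\sqrt n$. So, except with probability $2e^{-\bar L}\le\alpha/25$,

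$$
\frac{n}{1+\eta}\le\frac{R_0(t)}{1+t^2}\le(1+\eta)n\quad\text{for all }t. \tag{8}
$$

Letting $t\to\infty$ gives the same bounds for $\|\epsilon_x\|^2$. Events (6)–(8) hold together with probability at least $1-\alpha$, and we now assume that they do.

*Step 2: a lower bound on $R$.* Since $\mu_t\in\mathcal V_S$, events (6) and (8) give

$$
\begin{aligned}
\|(I-P_S)(Y-tX)\|^2&\ge\|(I-P_{\mathcal V_S})e_t\|^2\\
&\ge R_0(t)-(1+t^2)\xi(\mathcal V_S)\\
&\ge R_0(t)\{1-\omega H(|S|)-\omega\bar L\}.
\end{aligned}
$$

For eligible $S$, divide by $1-\omega H(|S|)$, which is at least $1-\eta$. This shows that $R\ge(1-\delta_1)R_0$, where $\delta_1=\omega\bar L/(1-\eta)$.

*Step 3: an upper bound on $R$.* The set $A$ is eligible, because $\omega H(|A|)\le\omega D\le\eta$. The vector $v_t=(I-P_A)\mu_t$ lies in $\mathcal W$ and satisfies $\|v_t\|^2\le2(1+t^2)B_A^2$. By (7) and (8),

$$
\begin{aligned}
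\|(I-P_A)(Y-tX)\|^2&\le\|v_t+e_t\|^2\\
&\le R_0(t)+2(1+t^2)\big[B_A^2+2B_A\{(1+\eta)\bar L\}^{1/2}\big]\\
&\le(1+\delta_2)R_0(t),
\end{aligned}
$$

where $\delta_2=\omega(B_A^2+2B_A\bar L^{1/2})$. Hence $R\le(1+\delta_2)R_0/(1-\delta_3)$, where $\delta_3=\omega H(|A|)$.

*Step 4: conclusion.* We have $\delta_1+\delta_2+\delta_3\le\omega D/(1-\eta)\le0.027\eta^2$. Lemma 1 applies to the parabola $(1-\delta_1)R_0$, with

$$
\Delta=\log\frac{1+\delta_2}{(1-\delta_1)(1-\delta_3)}\le\frac{\omega D}{(1-\eta)(1-0.03\eta^2)}\le0.03\eta^2. \tag{9}
$$

By (8), $\kappa_0^2=\min R_0/\|\epsilon_x\|^2\le(1+\eta)^2$. Therefore

$$
|\tilde\beta_x-\beta_x^*|\le\frac{(1+\eta)^3}{1-\eta}\cdot\frac{1+\Delta^2}{1-0.03\eta^2}\cdot\frac Dn .
$$

For $\eta\le1/10$, the first factor is at most $1+4.8\eta$ by convexity, and the second is at most $1+0.04\eta^2$. Their product is at most $1+5\eta$. ∎

### A.3 Proof of Theorem 2

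For fixed $\eta$, Assumption 1 gives $H(s)+\bar L=\{1+o(1)\}nr_n$. Theorem 1 then shows that $\limsup q_n/r_n\le1+5\eta$. Since $\eta$ is arbitrary, only the lower bounds remain.

Fix $h\in(0,1/4)$ and write $L=\log(1/\alpha)$. By passing to subsequences, we may assume either that $L\to\infty$, in which case we put $y=L$, or that $L$ is bounded, in which case we put $y=0$. Let

$$
m=\lfloor p/(2s)\rfloor,\qquad \mu^2=2(1-3h)(\log m+y/s),\qquad \tau=s\mu^2/n .
$$

Then $\tau=2(1-3h)r_n\{1+o(1)\}$, so $\tau\to0$ and $n\tau\to\infty$.

*Step 1: three distributions.* Divide $2sm$ of the columns into $s$ plus blocks and $s$ minus blocks, each of size $m$. Let $a_+\in\mathbb R^p$ equal $\mu/\sqrt n$ at one uniformly chosen position in each plus block, and zero elsewhere. Define $a_-$ in the same way from the minus blocks. Thus $\|a_\pm\|^2=\tau$. Let $T_+,T_-\in\mathbb R^n$ and $G\in\mathbb R^{n\times p}$ have standard normal entries, and make all these choices independently. Put

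$$
X=(T_++T_-)/\sqrt2,\qquad Y=(T_+-T_-)/\sqrt2 .
$$

Define the distributions $\mathbb P_+$, $\mathbb P_-$ and $\mathbb Q$ by taking $U$ to be, respectively,

$$
G+T_+a_+^T,\qquad G+T_-a_-^T,\qquad G+T_+a_+^T+T_-a_-^T .
$$

Under $\mathbb P_+$ and given $a_+$, the rows of $U$ are independent $N(0,I+a_+a_+^T)$. Put $w=1/(1+\tau)$. The vector $T'=T_+-wUa_+$ is $N(0,wI)$ and is independent of $U$ and $T_-$. Moreover,

$$
\sqrt2X=wUa_++(T'+T_-),\qquad \sqrt2Y=wUa_++(T'-T_-).
$$

Regressing the second error on the first shows that, given $(a_+,U)$, model (1) holds with

$$
\beta_x=-\frac{\tau}{2+\tau},\qquad \gamma_u=\frac{wa_+}{\sqrt2},\qquad \beta_u=(1-\beta_x)\gamma_u,
$$

$$
\sigma_x^2=(1+w)/2,\qquad \kappa^2=1-\beta_x^2\le1 .
$$

Thus $\mathbb P_+$ is a mixture of members of $\Theta$. Its oracle estimate is

$$
b_+=\frac{\|T'\|^2-\|T_-\|^2}{\|T'+T_-\|^2}.
$$

Changing the sign of $Y$ exchanges $T_+$ and $T_-$. Hence $\mathbb P_-$ is also such a mixture, with the same variances. Call its oracle estimate $b_-$. The distribution $\mathbb Q$ serves only as a bridge between the two.

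*Step 2: the two oracles disagree.* The vectors $a_+$ and $a_-$ have disjoint supports. Under both $\mathbb P_+$ and $\mathbb Q$, therefore, $T'=w(T_+-\sqrt\tau N)$, where $N=Ga_+/\sqrt\tau$ is standard normal and independent of $T_\pm$. Since $w^2=1-2\tau+O(\tau^2)$ and $n\tau\to\infty$,

$$
\|T'\|^2=\|T_+\|^2-n\tau\{1+o_p(1)\},\qquad
\|T'+T_-\|^2=\|T_++T_-\|^2+O_p(n\tau).
$$

The unadjusted slope is $b_0=(\|T_+\|^2-\|T_-\|^2)/\|T_++T_-\|^2$. Its numerator is $O_p(\sqrt n)$ and its denominator is $2n\{1+o_p(1)\}$. It follows that

$$
b_+=b_0-(\tau/2)\{1+o_p(1)\}. \tag{10}
$$

By symmetry, $b_-=b_0+(\tau/2)\{1+o_p(1)\}$ under $\mathbb Q$. So $b_--b_+>2(1-4h)r_n$ with $\mathbb Q$-probability tending to one.

For any estimator, let $E_\pm=\{|\hat\beta_x-b_\pm|>(1-4h)r_n\}$. Then $\mathbb Q(E_+)+\mathbb Q(E_-)\ge1-o(1)$, where the $o(1)$ term does not depend on the estimator. By symmetry we may assume that $\mathbb Q(E_+)\ge1/2-o(1)$.

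*Step 3: the likelihood ratio.* The event $E_+$ depends only on $(T_+,T_-,U,a_+)$. For these variables, the likelihood ratio of $\mathbb Q$ to $\mathbb P_+$ is $\Lambda=\prod_{i=1}^s\Lambda_i$, where

$$
\Lambda_i=\frac1m\sum_{j\in\text{minus block }i}e^{\nu z_j-\nu^2/2},\qquad
z_j=\frac{U_j^TT_-}{\|T_-\|},\qquad \nu=\frac{\mu\|T_-\|}{\sqrt n}.
$$

Condition on $T=(T_+,T_-)$ with $\|T_-\|^2\le(1+h)n$, an event whose probability tends to one. Under $\mathbb Q$ the $\Lambda_i$ are independent. Given the chosen position in a block, its $z_j$ is $N(\nu,1)$ and the others are $N(0,1)$.

The terms of $\Lambda_i$ other than the chosen one have total expectation at most one. Using $(a+b)^h\le a^h+b^h$ and Jensen's inequality,

$$
E_{\mathbb Q}(\Lambda_i^h\mid T)\le1+m^{-h}\exp\{h(1+h)\nu^2/2\}.
$$

Now $\nu^2\le(1+h)\mu^2$ and $(1+h)^2(1-3h)\le1-h$. The right side is thus at most $1+m^{-h^2}e^{h(1-h)y/s}$, and hence

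$$
E_{\mathbb Q}(\Lambda^h\mid T)\le\exp\{h(1-h)y+sm^{-h^2}\}. \tag{11}
$$

Assumption 2 implies that $sm^{-h^2}=o(L)$.

*Step 4: conclusion.* Suppose first that $L\to\infty$. By (11) and Markov's inequality,

$$
\mathbb Q(\Lambda>e^L/4)\le4^h\exp\{-h^2L+o(L)\}+o(1)\to0 .
$$

Therefore, for large $n$,

$$
\mathbb P_+(E_+)\ge4e^{-L}\,\mathbb Q(E_+\cap\{\Lambda\le e^L/4\})\ge4\alpha\{1/2-o(1)\}>\alpha .
$$

Suppose instead that $L$ is bounded. By Jensen's inequality and (11), the conditional Kullback–Leibler divergence satisfies

$$
E_{\mathbb Q}(\log\Lambda\mid T)\le h^{-1}sm^{-h^2}\to0 .
$$

Pinsker's inequality gives $\mathbb P_+(E_+)\ge1/2-o(1)$, which again exceeds $\alpha$ for large $n$.

In either case, some member of the mixture $\mathbb P_+$ gives $E_+$ at least this probability. Since $\kappa\le1$ there, $q_n\ge(1-4h)r_n$ for large $n$. Letting $h\to0$ proves (a). The case of bounded $L$, with $\alpha=1/3$, proves (b). Averaging over $U$ while fixing only $a_+$ gives the statement in Remark 3. ∎

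### A.4 Proofs of Corollary 1 and Proposition 1

For Corollary 1(a), apply Theorem 1 at a level $\alpha_n\to0$ with $\log(1/\alpha_n)=o\{s\log(p/s)\}$. With probability tending to one, uniformly over $\Theta$,

$$
|\tilde\beta_x-\beta_x^*|\le\{1+5\eta+o(1)\}\kappa s\log(p/s)/n .
$$

In (9) we have $\Delta\to0$. Also $\kappa_0\to1$ in probability in the standardized model, and its distribution is free of the parameters. Lemma 1 then gives $\hat\kappa/\kappa\to1$ in probability, uniformly. The triangle inequality and the $t$ distribution of $\sqrt n(\beta_x^*-\beta_x)/\kappa$ complete the proof of (a). Part (b) follows from Theorem 2(b), because $(\beta_x^*-\beta_x)/\kappa=O_p(n^{-1/2})=o_p(s\log p/n)$ uniformly. ∎

For Proposition 1, use $\mathbb P_+$ with a fixed $a_+$ and with $\mu^2=4\log p$. Then $\tau=4s\log p/n$ and $\kappa\to1$. Let $Z$ be $X$ or $Y$. Given $T$, the statistics $U_j^TZ/\|Z\|$ are independent and normal with unit variance. Their means are zero for $j\notin\mathcal A$. For $j\in\mathcal A$ they equal

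$$
\frac{\mu\,T_+^TZ}{\sqrt n\,\|Z\|}=(2\log p)^{1/2}\{1+o_p(1)\}.
$$

The largest absolute deviation from the mean is at most $(2\log p)^{1/2}+O_p(1)$ outside $\mathcal A$. Inside $\mathcal A$ it is at most $(2\log s)^{1/2}+O_p(1)=o_p\{(\log p)^{1/2}\}$. Also $\min_j\|U_j\|^2/n\to1$ in probability, because $\log p=o(n)$. Hence (4) holds with probability tending to one, and then $\hat\beta_x=b_0$. The result follows from (10). ∎
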